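# Total Variation Distance in Near-Linear Time with Sequential Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation (TV) distance between two models on $n$ variables is a sum over exponentially many outcomes, and it can be too small for Monte Carlo to estimate with relative error. Bhattacharyya, Cormode, Fu and Meel recently obtained the first approximation scheme for mixtures of product distributions that is polynomial in the number of components. It compresses the outcomes $n$ times, the errors add up, and the running time is cubic in $n$. In this paper we show that the errors need not add up. Our algorithm, TV-Estimate, maintains small dictionaries by unbiased leverage score sampling and preserves their sums exactly. For mixtures of $\kappa$ product distributions over a fixed alphabet, it returns a $(1\pm\varepsilon)$ approximation in $\widetilde O(n\,\mathrm{poly}(\kappa)/\varepsilon^2)$ arithmetic operations, however small the distance. The dependence on $n$ is optimal up to logarithms, and a *single pass* with space polylogarithmic in $n$ suffices. The same holds for mixtures of Markov chains. For hidden Markov models, latent trees and structured probabilistic circuits at distance $d$, the dependence on $n$ is $\widetilde O(n\min\{n,\log(2/d)\})$.

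## 1 INTRODUCTION

The TV distance $d$ between two distributions is the largest advantage with which a test can tell them apart. When both can be sampled and evaluated, $O(1/(d\varepsilon^2))$ samples estimate it to relative error $\varepsilon$. This is of little help for nearly identical models, since $d$ may be exponentially small. Exact computation is #P-hard even for product distributions [4].

For product distributions, Feng, Guo, Jerrum and Wang [11] gave a randomized relative approximation in time quadratic in $n$. A deterministic scheme [12] and a linear-time scheme [1] followed, as did a scheme for Bayesian networks on a common graph of small treewidth [5].

Latent variables make the problem harder, because very different parameters can define almost the same distribution. For mixtures with $\kappa$ components in total, the algorithms of Feng, Fu, Yang and Zhang [10] and of Fu [13] are exponential in $\kappa$. Bhattacharyya, Cormode, Fu and Meel [3] removed this dependence and also covered structured probabilistic circuits. They maintain a weighted set of partial assignments and compress it by Lewis weight sampling after each variable. Each compression must have accuracy $\varepsilon/n$, so the set has size of order $n^2$ and the time for mixtures is of order $n^3$. This leaves open whether time *near-linear in $n$* and *polynomial in $\kappa$* can be achieved together.

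Repeated compression also arises in kernel methods. Calandriello, Lazaric and Valko [6] maintain a dictionary of kernel columns by alternately expanding and shrinking it, with leverage scores computed from the dictionary. Each weight is a martingale that either grows or drops to zero. Building on Pachocki [17], they bound the quadratic variation of the whole process at once, so that resampling $n$ times costs only a logarithmic factor. Their argument uses the fact that the score of a column never increases. Our problem has no such monotonicity, since every partial assignment is replaced by new ones at each step.

**Main contributions.** We carry this approach over to the TV distance and answer the question above positively. Two ingredients replace monotonicity.

First, our Shrink step is unbiased and preserves the sum of the dictionary exactly. It therefore adds no noise to any quantity that is linear in the dictionary.

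Second, the TV distance is *almost linear in most groups of variables*. We prove this with the chain rule for relative entropy. The total variance is then governed by an *effective length* $n_{\mathrm{eff}}$ in place of $n$. For mixtures, $n_{\mathrm{eff}}=O(\kappa\log^2 n)$ for all parameter values. For general models on a tree of depth $H$, it is at most $\min\{n,H\ln(1/d)\}$.

## 2 BACKGROUND

**Notation.** The variables take values in a finite alphabet $\Sigma$, and $n\ge2$. We write $d=\frac12\sum_{x\in\Sigma^n}|P(x)-Q(x)|$. For nonnegative functions on a finite set, let
$$\mathrm{Hel}(f,g)=\sum_x\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2 .$$
This functional is jointly convex and positively homogeneous, hence subadditive. For probability distributions, $\mathrm{Hel}(f,g)\le \mathrm{KL}(f\|g)$.

As in [3], we count arithmetic operations on real numbers. We include square roots and biased coin flips. The notation $\widetilde O$ hides factors polylogarithmic in $n$, the model size, $1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

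### 2.1 Tree Circuits

**Definition 1.** A *tree circuit* of width $k$ and depth $H$ is a full binary tree of height $H$ whose leaves are the $n$ variables. Leaf $i$ has a table $a_i:\Sigma\to\mathbb R_+^k$. An internal node $v$ with children $l,r$ has a bilinear map $B_v:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ with nonnegative coefficients. On an assignment $x_v=(x_l,x_r)$ of the variables below it, the node computes
$$a_v(x_v)=B_v\big(a_l(x_l),a_r(x_r)\big).$$
The circuit *represents* $(P,Q)$ if $P(x)=c_P^\top a_{\mathrm{root}}(x)$ and $Q(x)=c_Q^\top a_{\mathrm{root}}(x)$ for given $c_P,c_Q\in\mathbb R_+^k$.

With $c=(c_P-c_Q)/2$ we have $d=\sum_x|c^\top a_{\mathrm{root}}(x)|$. In the following examples, the nodes are the intervals of a balanced tree, so $H=\lceil\log_2 n\rceil$. Components and states are counted over both models together.

- **Mixtures of $\kappa$ product distributions.** The entry $a_v(x_v)[j]$ is the probability of $x_v$ under component $j$. The map $B_v$ is the entrywise product, and $k=\kappa$.
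- **Mixtures of $\kappa$ Markov chains.** The entry $a_v(x_v)[j,o,o']$ is zero unless $x_v$ starts with $o$ and ends with $o'$. In that case it is the product of the transition probabilities of chain $j$ inside $x_v$. The map $B_v$ inserts the transition between the two halves, and $k=\kappa|\Sigma|^2$.
- **Hidden Markov models (HMMs) with $s$ states.** Here $P(x)=\pi_P^\top A_{1,x_1}\cdots A_{n,x_n}\mathbf 1$, and $Q$ has the same form with $\pi_Q$. The matrices are nonnegative and block diagonal, and each $\sum_o A_{t,o}$ is stochastic. The map $B_v$ is matrix multiplication, and $k=s^2$. The HMMs are *homogeneous* if $A_{t,o}$ does not depend on $t$.

Two latent tree models on a common tree also form a tree circuit. So do two smooth structured-decomposable probabilistic circuits on a common v-tree [3, Sect. 4]. Their depth can be reduced by a standard rebalancing, proved in App. C.

**Proposition 1.** A tree circuit of width $s$ can be converted, in $O(ns^8)$ operations, into one of width $s^2$ and depth $O(\log^2 n)$ that represents the same pair.

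### 2.2 Approximation by Domain Reduction

The list of all vectors $a_v(x_v)$ is exponentially long. The method of [3] replaces it by a short list of rescaled members, which we call a *dictionary*.

**Proposition 2** ([3], Thm. 3.1 and Eq. 15). For mixtures of $\kappa$ product distributions, $d$ can be approximated within a factor $1\pm\varepsilon$ with probability $1-\delta$. The algorithm uses dictionaries of size $\widetilde O(n^2\kappa/\varepsilon^2)$ and $\widetilde O(n^3|\Sigma|\kappa^2/\varepsilon^2+n\kappa^\omega)$ operations, where $\omega$ is the matrix multiplication exponent.

**Discussion.** For circuits, the same method forms all pairs from two dictionaries, which gives order $n^4$ pairs at a node. Unbiased sampling alone does not lead to linear time. If every compression has relative variance of order $1/q$, then $n$ compressions still require a budget $q$ of order $n$. We need most compressions to have much smaller variance.

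## 3 ORACLE DISTANCE APPROXIMATION WITH SEQUENTIAL SAMPLING

A near-linear algorithm faces three difficulties.

1. The importance of a vector depends on variables that have not been processed.
2. The variance summed over all nodes must not grow linearly with $n$.
3. Two dictionaries should be merged without enumerating all their pairs.

In this section an oracle handles the first difficulty, and we address the other two.

**Definition 2.** Given a list $a_1,\dots,a_N\in\mathbb R^k$, an *$\alpha$-oracle* returns scores $\sigma_i>0$ with $\sum_i\sigma_i\le\alpha$ and
$$|\lambda^\top a_i|\le\sigma_i\sum_{j}|\lambda^\top a_j|\qquad\text{for all }i\text{ and all }\lambda\in\mathbb R^k. \tag{1}$$

### 3.1 The TV-Oracle Algorithm

> **Algorithm 1: TV-Oracle**
>
> **Input:** tree circuit, integer budget $q\ge1$, $\alpha$-oracle
>
> 1. For each leaf $i$, set $\mathcal I_i=(a_i(o))_{o\in\Sigma}$.
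> 2. Visit the internal nodes, children first. At node $v$ with children $l,r$, obtain scores for $\mathcal I_l=(a_i)$ and $\mathcal I_r=(a'_j)$. Start from an empty $\mathcal I_v$ and repeat $q$ times:
>    - Draw $b=\mathrm{Shrink}(\mathcal I_l)$ and $b'=\mathrm{Shrink}(\mathcal I_r)$, each with fresh randomness.
>    - (Expand) Append $b_ib'_jB_v(a_i,a'_j)/q$ to $\mathcal I_v$ whenever $b_ib'_j>0$.
> 3. Return $\widehat d=\sum_{a\in\mathcal I_{\mathrm{root}}}|c^\top a|$.

> **Subroutine 1: Shrink**
>
> **Input:** vectors $a_1,\dots,a_N$ and their scores. For an interval $J$ of indices, let $u_J=\sum_{i\in J}(a_i,\sigma_i)\in\mathbb R^{k+1}$.
>
> 1. Start with the single interval $\{1,\dots,N\}$, of weight $1$.
> 2. Replace each interval of length greater than one by its two halves, which inherit its weight.
> 3. While there are more than $k+1$ intervals:
>    - Find $z\ne0$, supported on $k+2$ of them, with $\sum_Jz_Ju_J=0$.
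>    - For the current weights $b$, let $t_\pm$ be the largest $t$ such that $b\pm tz\ge0$.
>    - Move to $b+t_+z$ with probability $t_-/(t_++t_-)$, and to $b-t_-z$ otherwise.
>    - Delete the intervals of weight zero.
> 4. If all intervals are singletons, return their weights. Otherwise go to step 2.

Step 3 is the random move used in balanced survey sampling [9], and the halving comes from fast Carathéodory reduction [15, 16]. Merging summaries along a tree is classical [2] and has been used for kernel dictionaries [7]. We include the score among the preserved coordinates because this controls the variance.

**Lemma 1.** Shrink returns weights $b_i\ge0$, at most $k+1$ of them nonzero, such that
$$\mathbb E\,b_i=1,\qquad \sum_ib_ia_i=\sum_ia_i,\qquad\sum_ib_i\sigma_i=\sum_i\sigma_i .$$
The last two identities hold for every outcome. After $O(Nk)$ preprocessing, a call takes $O(k^4\log 2N)$ operations.

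Consequently, $|\mathcal I_v|\le q(k+1)^2$ at internal nodes. Bilinearity and induction also give
$$\sum_{a\in\mathcal I_v}a=\sum_{x_v}a_v(x_v)\qquad\text{for every node }v. \tag{2}$$

### 3.2 Analysis of TV-Oracle

The order in which nodes are visited does not affect the law of the output. For the analysis, we process the $m_h$ nodes of height $h$ in *stage* $h$.

At the start of stage $h$, consider the following lists $\mathcal A_1,\dots,\mathcal A_m$. The first $m_h$ are the full product lists $(B_v(a_i,a'_j))_{i,j}$ of the nodes of height $h$. The others are the dictionaries of the nodes of height less than $h$ whose parents have height greater than $h$. These nodes partition the variables, so $m\le n$.

Let $x=(x_1,\dots,x_m)$ select one member of each list. Feed the selected vectors into the rest of the circuit, and let $D(x)$ be the inner product of the root vector with $c$. This is linear in each selected vector. The *value* of the stage is $G=\sum_x|D(x)|$.

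**Definition 3.** A function on a list is *linear* if it has the form $a\mapsto\lambda^\top a$. An *envelope* for a stage is a finite family of product distributions $\nu^y=\nu_1^y\otimes\dots\otimes\nu_m^y$ on the lists, with weights $w_y\ge0$, such that
$$|D(x)|\le\sum_yw_y\nu^y(x)\qquad\text{for all }x.$$
Let $W=\sum_yw_y$, and suppose that each $\nu^y$ has at most $r$ nonlinear factors among its first $m_h$. The *cost* of the envelope is
$$C=G\,\big(r+\ln(W/G)\big),$$
with $C=0$ when $G=0$. A number $n_{\mathrm{eff}}$ is an *effective length* if the stages admit envelopes, depending on the earlier stages, whose costs satisfy $\sum_h\mathbb E\,C_h\le n_{\mathrm{eff}}\,d$.

**Theorem 1.** For every $q$, the output of TV-Oracle satisfies $\mathbb E\,\widehat d=d$. If $0<\varepsilon\le1$, $n_{\mathrm{eff}}$ is an effective length, and
$$q\ge\frac{32\,\alpha^2\,n_{\mathrm{eff}}}{\varepsilon^2},$$
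then $|\widehat d-d|\le\varepsilon d$ with probability at least $3/4$.

**Discussion.** The number of merges does not appear in the budget. The envelopes are used only in the proof, so they may have exponentially many terms and need not be computable. The same algorithm benefits from whichever envelope is best for the instance.

The proof is in App. B and rests on two lemmas. The first says that a merge pays only for the distance of its contribution from a linear function.

**Lemma 2.** Fix the dictionaries of the children of $v$, and let $\mathcal A$ be their product list. Let $M$ be a finite sum of absolute values of linear forms, and put $S=\sum_{a\in\mathcal A}M(a)$. Let $\Lambda$ be linear and nonnegative on $\mathcal A$, with $\sum_{a\in\mathcal A}\Lambda(a)\le S$. Then $\sum_{a\in\mathcal I_v}M(a)$ has mean $S$ and variance at most
$$\frac{4\alpha^2}{q}\,S\;\mathrm{Hel}(M,\Lambda),$$
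where $\mathrm{Hel}$ is computed on $\mathcal A$.

The second lemma bounds these distances over a whole stage. For a prefix $z=(x_1,\dots,x_{v-1})$, define on $\mathcal A_v$ the function
$$M_v^z(x_v)=\sum_{x_{v+1},\dots,x_m}|D(z,x_v,\dots,x_m)|.$$

**Lemma 3.** Suppose that a stage has an envelope of cost $C$. For every $v\le m_h$ and every prefix $z$, there is a nonnegative linear function $\Lambda_v^z$ on $\mathcal A_v$, whose total is at most that of $M_v^z$, such that
$$\sum_{v\le m_h}\sum_z\mathrm{Hel}(M_v^z,\Lambda_v^z)\le C .$$

The reason is familiar from parallel repetition [18]. A distribution with small relative entropy to a product distribution can differ substantially from it in only a few coordinates.

## 4 LEVERAGE SCORES AND EFFECTIVE LENGTH

It remains to implement the oracle and to bound $n_{\mathrm{eff}}$.

### 4.1 Leverage Scores

For positive $w\in\mathbb R^N$, let
$$\rho_i(w)=a_i^\top\Big(\sum_ja_ja_j^\top/w_j\Big)^{+}a_i .$$
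Then $\rho_i(w)/w_i$ is the leverage score of $a_i/\sqrt{w_i}$ in the rescaled list. We use the Lewis weight iteration of Cohen and Peng [8], with a floor:
$$w^0=\mathbf 1,\qquad w_i^{t+1}=\max\big\{1/N,\ \sqrt{\rho_i(w^t)}\big\}. \tag{3}$$

**Lemma 4.** For $t=\lceil\log_2\log_2 2N\rceil$, the scores $\sigma=w^t$ implement an $\alpha$-oracle with $\alpha=4k+2$. Each iteration takes $O(Nk^2+k^3)$ operations.

**Remark.** The scores only have to be valid for the stored dictionary. We never need that dictionary to approximate the full list in every direction.

### 4.2 Effective Length

**Lemma 5.** For every budget $q$, the following numbers are effective lengths:

- (a) $n$, for every tree circuit;
- (b) $H\ln(1/d)$, for every tree circuit with $d>0$;
- (c) $H\kappa\ln(9n)$, for mixtures of $\kappa$ product distributions or $\kappa$ Markov chains.

**Discussion.** Part (b) uses $(P+Q)/2$ as the envelope. Given the hidden states, this is a product of linear factors, and Eq. 2 keeps its mass equal to one.

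Part (c) eliminates the components one at a time, in a variant of the recursions of [14, 10]. The resulting envelope can exceed the distance by a factor $n^{O(\kappa)}$. A factor of this size enters the running time in [10]. Only its logarithm enters ours.

### 4.3 Analysis of TV-Estimate

> **Algorithm 2: TV-Estimate**
>
> A *trial with length $\ell$* runs TV-Oracle independently $O(\log(n/\delta))$ times and takes the median. It uses the scores of Eq. 3 and $q=\lceil32(4k+2)^2\ell/\varepsilon^2\rceil$.
>
> 1. If an effective length $n_{\mathrm{eff}}\ge1$ is known, return a trial with that length.
> 2. Otherwise, for $t=1,2,4,\dots$, run a trial with length $\min\{n,Ht\}$. Return its result as soon as $Ht\ge n$ or the result is at least $4e^{-t}$.

**Theorem 2.** Let $0<\varepsilon\le1/2$ and $0<\delta<1$. With probability at least $1-\delta$, TV-Estimate returns a value in $[(1-\varepsilon)d,(1+\varepsilon)d]$ after
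$$\widetilde O\Big(n|\Sigma|k^2+\frac{n\,k^6\,n_{\mathrm{eff}}}{\varepsilon^2}\Big)$$
operations. Here $n_{\mathrm{eff}}$ is the supplied length in case 1, and $\min\{n,H\ln(8/d)\}$ in case 2. In case 1, the algorithm reads the circuit once, in depth-first order, and stores $\widetilde O\big(H(|\Sigma|k+k^5n_{\mathrm{eff}}/\varepsilon^2)\big)$ numbers.

**Corollary 1.** A $(1\pm\varepsilon)$ approximation of $d$ can be computed, with probability $1-\delta$, at the following cost.

| Models | Operations |
|---|---|
| Mixtures of $\kappa$ product distributions | $\widetilde O(n\lvert\Sigma\rvert\kappa^2+n\kappa^7/\varepsilon^2)$ |
| Mixtures of $\kappa$ Markov chains | $\widetilde O(n\kappa^7\lvert\Sigma\rvert^{12}/\varepsilon^2)$ |
| Homogeneous HMMs with $s$ states, with all entries of $\pi_P,\pi_Q,A_o$ in $2^{-L}\mathbb Z$ | $\widetilde O(n\lvert\Sigma\rvert s^4+ns^{13}L/\varepsilon^2)$ |
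| HMMs with $s$ states, or tree circuits of width $s$ and any depth | $\widetilde O(n\lvert\Sigma\rvert s^4+ns^{12}\min\{n,\log(2/d)\}/\varepsilon^2)$ |

The first three rows require a single pass and space polylogarithmic in $n$.

**Discussion.** For mixtures, the dependence on $n$ is optimal up to logarithms. Indeed, two product distributions may be equal or may differ in one unknown coordinate. A relative approximation distinguishes these cases, which takes $\Omega(n)$ reads.

The improvement over Proposition 2 costs a higher power of $\kappa$. For a fixed alphabet, our bound is smaller once $n$ exceeds roughly $\kappa^{5/2}$. For general circuits, the time is near-linear when $\log(1/d)$ is polylogarithmic in $n$, and it is at most quadratic up to logarithms for every $d$.

Homogeneous HMMs have a description whose size does not grow with $n$, apart from $n$ itself. Even for them, one should not expect time polynomial in $\log n$.

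**Proposition 3.** For homogeneous HMMs with rational parameters and $n$ written in binary, it is NP-hard to distinguish $d\le0.1$ from $d\ge0.9$.

## 5 CONCLUSION

We showed that the TV distance between mixtures of product distributions or Markov chains can be approximated in time near-linear in the dimension and polynomial in the number of components. The same algorithm applies to HMMs and structured circuits, with a logarithmic dependence on the inverse distance. Exact preservation of sums removes the linear part of the sampling error, and an entropy bound controls the rest.

Several questions remain. We have not optimized the powers of the width or analyzed finite-precision arithmetic. We do not know whether general circuits at exponentially small distance admit a subquadratic algorithm. For homogeneous HMMs, Proposition 3 leaves room for a power of $n$ smaller than one.

## A Extended proofs of Section 3

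**Proof of Lemma 1.** Give each index the weight of the interval that contains it, or zero if that interval has been deleted. Step 2 leaves these weights unchanged.

In step 3, the vector $z$ exists because any $k+2$ vectors in $\mathbb R^{k+1}$ are dependent. The last coordinate of every $u_J$ is positive, so $z$ has entries of both signs. Hence $t_+$ and $t_-$ are finite and positive. The move has mean zero, preserves $\sum_Jb_Ju_J$, and sets at least one weight to zero. This proves the three identities and the bound on the support.

There are at most $\lceil\log_2N\rceil+1$ rounds, each with at most $k+1$ moves. Each $u_J$ is a difference of two precomputed prefix sums, and finding $z$ takes $O(k^3)$ operations. ∎

**Proof of Lemma 2.** Write $M_{ij}=M(B_v(a_i,a'_j))$ and define $\Lambda_{ij}$ in the same way. Let $\sigma$ and $\sigma'$ be the scores of the two dictionaries.

For fixed $j$, the entry $M_{ij}$ is a sum of absolute values of linear forms in $a_i$, and symmetrically for fixed $i$. Applying Eq. 1 to each dictionary in turn gives
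$$M_{ij}\le\sigma_i\sum_{i'}M_{i'j}\le\sigma_i\sigma'_jS .$$
Since $\Lambda=|\Lambda|$ on $\mathcal A$, the same argument gives $\Lambda_{ij}\le\sigma_i\sigma'_jS$. Therefore
$$\frac{(M_{ij}-\Lambda_{ij})^2}{\sigma_i\sigma'_j}=\frac{(\sqrt{M_{ij}}+\sqrt{\Lambda_{ij}})^2}{\sigma_i\sigma'_j}\big(\sqrt{M_{ij}}-\sqrt{\Lambda_{ij}}\big)^2\le4S\big(\sqrt{M_{ij}}-\sqrt{\Lambda_{ij}}\big)^2. \tag{4}$$

By homogeneity, $\sum_{a\in\mathcal I_v}M(a)$ is the average of $q$ independent copies of $X=\sum_{i,j}b_ib'_jM_{ij}$. Lemma 1 gives $\mathbb EX=S$. It also shows that
$$\sum_{i,j}b_ib'_j\Lambda_{ij}=\Lambda\Big(B_v\big(\textstyle\sum_ia_i,\sum_ja'_j\big)\Big)$$
is a constant. Subtracting this constant and using the Cauchy–Schwarz inequality, we obtain
$$\mathrm{Var}\,X\le\mathbb E\Big(\sum_{i,j}b_ib'_j(M_{ij}-\Lambda_{ij})\Big)^2\le\mathbb E\Big[\Big(\sum_{i,j}b_ib'_j\sigma_i\sigma'_j\Big)\Big(\sum_{i,j}b_ib'_j\frac{(M_{ij}-\Lambda_{ij})^2}{\sigma_i\sigma'_j}\Big)\Big].$$
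By Lemma 1, the first factor is at most $\alpha^2$ for every outcome. By Eq. 4, the second has mean at most $4S\,\mathrm{Hel}(M,\Lambda)$. ∎

**Proof of Lemma 3.** If $G=0$, take every $\Lambda_v^z=0$. Otherwise let $E(x)=\sum_yw_y\nu^y(x)$, and define two distributions on pairs $(y,x)$:
$$\mu(y,x)=\frac{|D(x)|}{G}\cdot\frac{w_y\nu^y(x)}{E(x)},\qquad\bar\mu(y,x)=\frac{w_y\nu^y(x)}{W}.$$
We set $\mu(y,x)=0$ where $E(x)=0$. The $x$-marginal of $\mu$ is $|D|/G$.

Since $|D|\le E$, we have $\mu\le(W/G)\bar\mu$, and so $\mathrm{KL}(\mu\|\bar\mu)\le\ln(W/G)$. Let $\mu_v(\cdot\mid y,z)$ be the law of $x_v$ under $\mu$, given $y$ and the prefix $z$. Apply the chain rule and drop the nonnegative terms for $y$ and for $v>m_h$. This gives
$$\sum_{v\le m_h}\sum_{y,z}\mu(y,z)\,\mathrm{KL}\big(\mu_v(\cdot\mid y,z)\,\big\|\,\nu_v^y\big)\le\ln(W/G). \tag{5}$$

We have $M_v^z=G\sum_y\mu(y,z)\,\mu_v(\cdot\mid y,z)$. Define
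$$\Lambda_v^z=G\sum_{y:\ \nu_v^y\text{ linear}}\mu(y,z)\,\nu_v^y .$$
This function is nonnegative and linear. Its total is at most $G\mu(z)$, which is the total of $M_v^z$.

We compare the two sums term by term, using subadditivity. If $\nu_v^y$ is linear, we use $\mathrm{Hel}\le\mathrm{KL}$. If it is not, we use $\mathrm{Hel}(\mu_v(\cdot\mid y,z),0)=1$. Thus
$$\mathrm{Hel}(M_v^z,\Lambda_v^z)\le G\sum_y\mu(y,z)\Big[\mathrm{KL}\big(\mu_v(\cdot\mid y,z)\|\nu_v^y\big)+\mathbb 1\{\nu_v^y\text{ is not linear}\}\Big].$$
Sum over $v\le m_h$ and $z$. By Eq. 5, the first part contributes at most $G\ln(W/G)$. The second contributes at most $Gr$. ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.**

*One stage.* Condition on everything that happens before stage $h$. For $v\le m_h$ and $x_v=(i,j)$, let $\beta_v(x_v)$ be the average of $b_ib'_j$ over the $q$ repetitions at that node. The functions $\beta_1,\dots,\beta_{m_h}$ are independent and nonnegative, and each has mean one at every point.

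Replacing the first $v$ product lists by their dictionaries changes the value to
$$G_v=\sum_x\Big(\prod_{u\le v}\beta_u(x_u)\Big)|D(x)| .$$
For a prefix $z=(x_1,\dots,x_{v-1})$, write $\beta(z)=\prod_{u<v}\beta_u(x_u)$. With the functions of Lemma 3, set
$$M_v=\sum_z\beta(z)M_v^z,\qquad\Lambda_v=\sum_z\beta(z)\Lambda_v^z,\qquad\eta_v=\mathrm{Hel}(M_v,\Lambda_v).$$
All three are determined before node $v$ is processed.

The function $M_v$ is a sum of absolute values of linear forms. It sums to $G_{v-1}$ over $\mathcal A_v$ and to $G_v$ over the new dictionary. The function $\Lambda_v$ is nonnegative and linear, with total at most $G_{v-1}$. Lemma 2 therefore gives
$$\mathbb E[G_v\mid\text{past}]=G_{v-1},\qquad\mathbb E\big[(G_v-G_{v-1})^2\mid\text{past}\big]\le\frac{4\alpha^2}{q}\,G_{v-1}\,\eta_v . \tag{6}$$

By subadditivity, $\eta_v\le\sum_z\beta(z)\,\mathrm{Hel}(M_v^z,\Lambda_v^z)$. The Hellinger terms are fixed at the start of the stage, and $\mathbb E\beta(z)=1$. Hence Lemma 3 gives
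$$\mathbb E\Big[\sum_{v\le m_h}\eta_v\ \Big|\ \text{earlier stages}\Big]\le C_h . \tag{7}$$

*All stages.* Replacing two sibling dictionaries by their full product list does not change the value. So each stage starts at the value where the previous one ended. The first stage starts at $d$, and the last ends at $\widehat d$.

Number the merges $1,\dots,n-1$ across all stages. By Eq. 6, the values form a nonnegative martingale with $G_0=d$ and $G_{n-1}=\widehat d$. In particular, $\mathbb E\widehat d=d$, and $\widehat d=0$ almost surely if $d=0$.

Suppose that $d>0$. Let $T$ be the first $t$ with $|G_t-d|>\varepsilon d$, or $n-1$ if there is none. For $t\le T$ we have $G_{t-1}\le2d$. Orthogonality of martingale increments, together with Eqs. 6 and 7, yields
$$\mathbb E(G_T-d)^2\le\frac{8\alpha^2d}{q}\sum_{t}\mathbb E\,\eta_t\le\frac{8\alpha^2d}{q}\sum_h\mathbb E\,C_h\le\frac{8\alpha^2n_{\mathrm{eff}}}{q}\,d^2\le\frac{\varepsilon^2d^2}{4}.$$
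If $|\widehat d-d|>\varepsilon d$, then $|G_T-d|>\varepsilon d$. By Markov's inequality, this has probability at most $1/4$. ∎

**Proof of Theorem 2.**

*Cost of one run.* Every dictionary has size $N\le\max\{|\Sigma|,q(k+1)^2\}$. Its scores cost $\widetilde O(Nk^2+k^3)$ by Lemma 4. One repetition at an internal node calls Shrink twice, at cost $O(k^4\log2N)$. It then evaluates $B_v$ on at most $(k+1)^2$ pairs. This takes $O(k^4)$ operations if we first contract $B_v$ with each left vector.

One run therefore costs $\widetilde O\big(n(|\Sigma|k^2+qk^4)\big)$. A depth-first traversal keeps $O(H)$ dictionaries, each of $O(|\Sigma|k+qk^3)$ numbers. Substituting $q=O(k^2\ell/\varepsilon^2)$ gives the stated bounds for a trial with length $\ell$. The runs of a trial can share one pass.

*Case 1.* By Theorem 1, each run is accurate with probability at least $3/4$. By Hoeffding's inequality, the median is accurate with probability at least $1-\delta$.

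*Case 2.* Call $t$ *valid* if $Ht\ge n$ or $d\ge e^{-t}$. For valid $t$, Lemma 5(a,b) shows that $\min\{n,Ht\}$ is an effective length. Each run is then accurate with probability at least $3/4$. For invalid $t$, unbiasedness and Markov's inequality give $\widehat d\le4d<4e^{-t}$ with probability at least $3/4$.

At most $\log_2n+2$ values of $t$ are tried. With probability at least $1-\delta$, every median has the corresponding property. On this event the algorithm never stops at an invalid $t$, so its output is accurate.

Any $t\ge\ln(8/d)$ is valid and has median at least $d/2\ge4e^{-t}$. The algorithm thus stops with length $O(\min\{n,H\ln(8/d)\})$. The lengths grow geometrically, so the total cost is as claimed. ∎

**Proof of Corollary 1.** The first two rows follow from Theorem 2 and Lemma 5(c). The last row follows from case 2 of Theorem 2, using Proposition 1 for circuits.

For the third row, we show that $d=0$ or $d\ge2^{-sL}$. For a word $x$, let $A_x$ be the product of its matrices, and let $U_j=\mathrm{span}\{A_x\mathbf 1:|x|\le j\}$. Since $U_{j+1}=U_0+\sum_oA_oU_j$, these spaces stop growing by $j=s-1$.

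If $\pi_P-\pi_Q$ is orthogonal to $U_{\min\{n,s-1\}}$, then it is orthogonal to $U_n$, and $d=0$. Otherwise, some prefix of length at most $\min\{n,s-1\}$ has different probabilities under $P$ and $Q$. Both probabilities are multiples of $2^{-sL}$, so $d\ge2^{-sL}$.

When $d>0$, Lemma 5(a,b) shows that $\min\{n,HsL\}$ is an effective length. When $d=0$, the output is zero for every budget. ∎

## C Extended proofs of Sections 2 and 4

**Proof of Lemma 4.** Let $K(w)=\sum_ja_ja_j^\top/w_j$. Its range is the span of the list for every positive $w$. Hence
$$\rho_i(w)=\max\{(\lambda^\top a_i)^2:\lambda^\top K(w)\lambda\le1\}$$
is nondecreasing in $w$ and homogeneous of degree one. Moreover, $\sum_i\rho_i(w)/w_i=\operatorname{rank}K(w)\le k$.

The map $F$ of Eq. 3 is therefore monotone, and $F(\theta w)\le\sqrt\theta\,F(w)$ for $\theta\ge1$. Leverage scores are at most one, so $w^1\le w^0\le Nw^1$. By induction,
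$$w^{t+1}\le w^t\le N^{2^{-t}}w^{t+1}.$$
For the stated $t$, this gives $F(\sigma)\le\sigma\le2F(\sigma)$.

The first inequality implies $\rho_i(\sigma)\le\sigma_i^2$. Writing $\|\lambda\|^2=\lambda^\top K(\sigma)\lambda$, we get $|\lambda^\top a_i|\le\sigma_i\|\lambda\|$. It follows that
$$\|\lambda\|^2=\sum_j\frac{(\lambda^\top a_j)^2}{\sigma_j}\le\|\lambda\|\sum_j|\lambda^\top a_j| .$$
So $\|\lambda\|\le\sum_j|\lambda^\top a_j|$, which proves Eq. 1.

The second inequality implies that each $i$ satisfies $\sigma_i\le2/N$ or $\sigma_i\le4\rho_i(\sigma)/\sigma_i$. Summing gives $\sum_i\sigma_i\le2+4k$. ∎

Part (c) of Lemma 5 uses the following bound.

**Lemma 6.** Let $D=\sum_{j=1}^\kappa c_j\bigotimes_{v=1}^mp_{v,j}$, where the $c_j$ are real and the $p_{v,j}$ are probability distributions on finite sets. Then $|D|$ is bounded pointwise by a nonnegative combination of product distributions of total weight at most $(2m+1)^{\kappa-1}\|D\|_1$. In each product, at most $\kappa-1$ factors are point masses, and all the others are among the $p_{v,j}$.

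**Proof.** We use induction on $\kappa$. The cases $\kappa=1$ and $m=0$ are immediate.

Let $D_{\ge v}=\sum_jc_j\bigotimes_{u\ge v}p_{u,j}$, with $D_{\ge m+1}=\sum_jc_j$. This is a marginal of $D$, so $\|D_{\ge v}\|_1\le\|D\|_1$. Define
$$\Delta_v=D_{\ge v}-p_{v,\kappa}\otimes D_{\ge v+1}=\sum_{j<\kappa}c_j\,(p_{v,j}-p_{v,\kappa})\otimes\bigotimes_{u>v}p_{u,j}.$$
Then $\|\Delta_v\|_1\le2\|D\|_1$. Telescoping gives
$$D=\Big(\sum_jc_j\Big)\bigotimes_{u=1}^mp_{u,\kappa}+\sum_{v=1}^m\sum_{x_v}\Big(\bigotimes_{u<v}p_{u,\kappa}\Big)\otimes e_{x_v}\otimes\Delta_v(x_v,\cdot),$$
where $e_{x_v}$ is the point mass at $x_v$.

Each $\Delta_v(x_v,\cdot)$ is a signed combination of $\kappa-1$ product distributions. We apply the induction hypothesis to it and use the triangle inequality. Every resulting product has at most $1+(\kappa-2)$ point masses. The total weight is at most
$$\|D\|_1+(2m+1)^{\kappa-2}\sum_{v=1}^m\|\Delta_v\|_1\le(2m+1)^{\kappa-1}\|D\|_1 .\qquad∎$$

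**Proof of Lemma 5.** The value $G$ of every stage has mean $d$. This is the first identity in Eq. 6, which does not depend on the choice of envelopes. Write $a_{x_v}$ for the vector selected from $\mathcal A_v$.

*(a)* Take one product of point masses for each $x$, with weight $|D(x)|$. Then $W=G$ and $r=m_h$, so $C_h=m_hG$. The claim follows from $\sum_hm_h=n-1$.

*(b)* Define $E(x)$ like $D(x)$, with $(c_P+c_Q)/2$ in place of $c$. The root vector is nonnegative, so $|D|\le E$.

By multilinearity, $\sum_xE(x)$ depends only on the sums of the lists. By Eq. 2 and bilinearity, these equal the sums of the exact lists. Hence
$$\sum_xE(x)=\sum_{x\in\Sigma^n}\frac{P(x)+Q(x)}2=1 .$$

All coefficients of the circuit are nonnegative. Expanding in coordinates therefore gives
$$E(x)=\sum_{y\in[k]^m}\gamma_y\prod_{v=1}^ma_{x_v}[y_v],\qquad\gamma_y\ge0 .$$
Discard the terms that vanish identically, and normalize each remaining factor by its total over $\mathcal A_v$. Every factor is now a linear distribution, so we have an envelope with $r=0$ and $W=1$. Its cost is $G\ln(1/G)$. This is concave in $G$, so its mean is at most $d\ln(1/d)$. There are $H$ stages.

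*(c)* For mixtures of product distributions,
$$D(x)=\sum_{j=1}^\kappa c_j\prod_{v=1}^ma_{x_v}[j].$$
By Eq. 2, each $p_{v,j}(x_v)=a_{x_v}[j]$ is a probability distribution on $\mathcal A_v$, and it is linear. Lemma 6 gives an envelope with $r=\kappa-1$ and $W\le(2n+1)^{\kappa-1}G$. Its cost is at most
$$G(\kappa-1)\big(1+\ln(2n+1)\big)\le G\kappa\ln(9n).$$

For mixtures of Markov chains, every list member is a nonnegative multiple of some $a_v(x_v)$. A nonzero member is therefore supported on the coordinates $[\,\cdot\,,o,o']$ for a single pair $(o,o')$, which we call its *type*. Summing over the type sequences $\theta=(\theta_1,\dots,\theta_m)$, we have
$$D=\sum_\theta D_\theta,\qquad D_\theta(x)=\sum_{j=1}^\kappa c_{j,\theta}\prod_{v=1}^ma_{x_v}[j,\theta_v].$$
The coefficient $c_{j,\theta}$ collects the signed mixture weight, the initial probability and the transitions between consecutive intervals.

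The functions $D_\theta$ have disjoint supports, so $\sum_\theta\|D_\theta\|_1=G$. After discarding zero terms and normalizing, each $D_\theta$ is a signed combination of at most $\kappa$ products of linear distributions. Apply Lemma 6 to each $D_\theta$ and take the union of the resulting families. This gives the same bounds on $r$ and $W$ as before.

In both cases, taking expectations and summing over the $H$ stages completes the proof. ∎

**Proof of Proposition 1.** At each internal node, call the child with more leaves *heavy*, breaking ties arbitrarily, and call the other child *light*. Consider a maximal heavy path $v_1,\dots,v_{p+1}$, where $v_{p+1}$ is a leaf, and let $u_i$ be the light child of $v_i$. Then
$$a_{v_1}=Z_1(a_{u_1})\cdots Z_p(a_{u_p})\,a_{v_{p+1}},$$
where $Z_i(a)$ is the $s\times s$ matrix of $B_{v_i}$ with its light argument fixed to $a$. The entries of $Z_i(a)$ are linear in $a$, with nonnegative coefficients.

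Evaluate this product along a balanced binary tree on its $p+1$ factors, and treat the light subtrees recursively. Every intermediate result has at most $s^2$ entries. It is a bilinear function, with nonnegative coefficients, of two earlier results. Writing out each such map takes $O(s^8)$ operations.

A root-to-leaf path of the original tree has at most $\log_2n$ light edges. The new depth is therefore at most $(1+\log_2n)\lceil\log_2n\rceil$. ∎

**Proof of Proposition 3.** Consider a DNF formula with $r$ satisfiable terms on $m$ variables. Deciding whether it is a tautology is coNP-complete. Let $U$ be uniform on $\{0,1\}^m$. Let $\mu$ choose a term uniformly and then a uniform assignment that satisfies it. Put
$$\eta=\frac{2^{-m}}{200r},\qquad\nu=(1-\eta)\mu+\eta U,\qquad T=600\,r\,4^m .$$
Take $P=\mu^{\otimes T}$ and $Q=\nu^{\otimes T}$, so that $n=mT$ has polynomially many bits. Both are homogeneous HMMs with $O(rm)$ states, which record the current component and the position within the block.

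If the formula is a tautology, then $\mu\ge U/r$ everywhere, and so
$$\mathrm{KL}(Q\|P)\le T\chi^2(\nu\|\mu)=T\eta^2\chi^2(U\|\mu)\le T\eta^2r=0.015 .$$
Pinsker's inequality gives $d<0.1$.

Otherwise, some block has probability zero under $\mu$ and probability $\eta2^{-m}$ under $\nu$. The event that this block appears shows that
$$d\ge1-(1-\eta2^{-m})^T\ge1-e^{-3}>0.9 .\qquad∎$$
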